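# Connectivity-Preserving Consensus with Bounded Actuation and Link Exchange Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks from which initial states $N$ identical double integrators with bounded acceleration can reach consensus while their distance-dependent communication graph stays connected. Links may break and form, and collisions are ignored. For every fixed dimension, including one, every constant $K>1$ and every $\eta\in(0,1/6)$, it proves that: (1) it is NP-hard to distinguish states from which this task is feasible from states where every controller loses connectivity, even with $K$ times the communication range and $N^{1/6-\eta}$ times the actuation; (2) unless P = NP, no controller whose motion is computable in polynomial time succeeds from all feasible states with these enlarged resources; (3) with $K$ times the range, a braking law succeeds from all feasible states using $O(\sqrt N)$ times the actuation; and (4) strategies that keep a fixed connected set of links can need $\Omega(N)$ times the actuation, even with that range.

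## I. Introduction

A multi-agent system (MAS) with limited communication range must stay connected while it coordinates. Yang, Constantinescu and Shi [1] showed that saturation does not endanger this objective for kinematic agents under gradient control. For second-order agents, they gave a two-agent state from which every controller fails, and they designed controllers for Euler-Lagrange networks that start from rest. Their companion paper [2] gives sufficient conditions for moving starts. Feasibility thus depends on the initial state, and the natural next step is to identify the feasible states.

For two agents, staying connected means keeping one link. In a larger network, an agent can leave its neighbours as long as it meets others in time. Methods that allow such link exchange maintain a spanning tree of a velocity-dependent graph [3], or bound the algebraic connectivity through gradients [4] or barrier functions [5], or use predictive control [6]. Their guarantees rest on sufficient conditions or on assumed feasibility, and they do not bound how much they lose against the best possible control. This paper will show that, unless P = NP, every polynomial-time method must lose a power of $N$ in actuation, even if it is given any constant multiple of the range.

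The closest known complexity results are static. Moving points as little as possible to make their proximity graph connected is NP-hard in several variants [7]–[9], although the maximum movement of pebbles on a graph can be approximated within a constant [10]. The obstruction found here is different. It already occurs on a line, and it arises because inertia forces one arrangement of the agents to serve at many instants. Moving objects have been used before to encode constraints in motion planning [11].

The contributions are the following.

- First, the paper proves that the feasible states of $N$ identical double integrators are NP-hard to approximate, simultaneously within any constant factor in range and within $N^{1/6-\eta}$ in actuation (Theorem 1). The same bound holds for all efficient controllers, including centralized ones (Corollary 1).
- Second, it proves that a power of $N$ is also sufficient. With any constant range factor above one, proportional braking needs $O(\sqrt N)$ times the optimal actuation, whereas keeping fixed links can need $\Omega(N)$ times (Propositions 1 and 2).
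- Third, as the main tool, it transfers a hard constraint problem to incidences between points and straight lines while retaining an arbitrarily large constant gap (Proposition 3). Straight lines are needed because they are the paths of coasting agents in space-time.

## II. Connectivity Preservation with Link Exchange

This section defines the problem and states the main result.

Consider $N$ agents with positions $\mathbf q_i\in\mathbb R^n$, initial positions $\mathbf q_i^0$ and initial velocities $\mathbf v_i^0$. Write $\mathbf q_{ij}=\mathbf q_i-\mathbf q_j$. A motion is *$a$-admissible* if the velocities are locally absolutely continuous and
$$\|\ddot{\mathbf q}_i(t)\|_\infty\le a\qquad\text{for all } i \text{ and almost all } t\ge0. \tag{1}$$
This is the componentwise saturation of [1] for unit point masses. The *coasting position* of agent $i$ at time $t$ is $\mathbf q_i^0+t\mathbf v_i^0$. As in [1], there is no collision constraint.

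**Definition 1.** The graph $\mathcal G_r(\mathbf q)$ joins agents $i$ and $j$ when their Euclidean distance satisfies $\|\mathbf q_{ij}\|<r$. The set $\mathcal S(a,r)$ consists of the initial states from which some $a$-admissible motion keeps $\mathcal G_r$ connected for all $t\ge0$. The subset $\mathcal C(a,r)$ consists of those from which such a motion also reaches consensus, that is, has all positions equal from some finite time on.

**Problem 1.** Given an actuation factor $C\ge1$ and a range factor $K\ge1$, distinguish the states in $\mathcal C(a,r)$ from the states outside $\mathcal S(Ca,Kr)$. Either answer is allowed on the remaining states.

Larger factors make Problem 1 easier. The values of $a$ and $r$ only fix the units, so complexity statements use $a=1$ and $r=4$.

**Theorem 1.** *Fix $n\ge1$, $K\ge1$ and $\eta\in(0,1/6)$. Problem 1 with $C=N^{1/6-\eta}$ is NP-hard. It remains so when all initial coordinates and velocity components are integers of absolute value at most $N$, and the initial graph is connected by links of length at most $r/2$.*

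Sections IV and V prove the theorem. The next lemma shows that consensus is easy once the velocities agree.

**Lemma 1.** *If all velocities are equal and $\mathcal G_r$ is connected, then the state belongs to $\mathcal C(a,r)$ for every $a>0$.*

*Proof.* Let agent 1 coast and set $\mathbf q_i(t)=\mathbf q_1(t)+\lambda(t)\mathbf q_{i1}^0$. Let $\lambda$ decrease from 1 to 0 along two parabolic arcs, starting and ending at rest. If it does so slowly enough, (1) holds. No distance increases. ∎

**Remark 1.** Point masses are Euler-Lagrange systems, so any feasibility test for general Euler-Lagrange networks with link exchange is subject to Theorem 1. The theorem does not apply when the links to be kept are prescribed, as they are in the problem posed in [1]. For double integrators, the motions that keep prescribed links form a convex set.

## III. Braking Strategies

This section measures two simple strategies against the best admissible motion.

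### A. Fixed Links

**Proposition 1.** *For every $N\ge3$ there is a state in $\mathcal C(a,r)$ with the following property. If a $Ca$-admissible motion from this state keeps all edges of one fixed connected spanning graph shorter than $Kr$, then $C>(N-2)/(8K)$.*

*Proof.* Place $N-1$ agents at rest on the first axis, at $jr/2$ for $j=0,\dots,N-2$. Start the last agent at the origin with velocity $V=\sqrt{(N-2)ar}$ along that axis. Under full braking it stays beside the row and stops at its end. By Lemma 1, the state is in $\mathcal C(a,r)$.

The fixed graph links the moving agent to some other agent. By time $V/(2Ca)$, the difference of their first coordinates has grown by at least $V^2/(4Ca)$. This growth must be less than $2Kr$. ∎

### B. Proportional Braking

**Proposition 2.** *Let $K>1$ and $T=\sqrt{(K-1)r/(\sqrt n\,a)}$. Apply*
$$\ddot{\mathbf q}_i=-\frac{\mathbf v_i^0-\mathbf v_1^0}{2T},\qquad 0\le t\le 2T, \tag{2}$$
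*and then the motion of Lemma 1. From every state in $\mathcal S(a,r)$, this control keeps $\mathcal G_{Kr}$ connected, reaches consensus, and is $Ca$-admissible with $C=\sqrt{2\sqrt n\,N/(K-1)}$.*

*Proof.* Let $\mathbf q^*$ be an $a$-admissible motion that keeps $\mathcal G_r$ connected. All its inter-agent distances stay below $Nr$. If two initial velocities differ by $V$ in some component, the corresponding coordinate difference changes by at least $V^2/(4a)$. Hence $V^2\le8aNr$, which gives the bound on (2).

Under (2), $\mathbf q_{ij}(t)=\mathbf q_{ij}^0+s(\mathbf v_i^0-\mathbf v_j^0)$ with $s=t-t^2/(4T)\in[0,T]$. By (1), this vector is within $\sqrt n\,as^2\le(K-1)r$ of $\mathbf q^*_{ij}(s)$. Therefore $\mathcal G_{Kr}(\mathbf q(t))$ contains the connected graph $\mathcal G_r(\mathbf q^*(s))$. All velocities agree at $t=2T$, so Lemma 1 applies. ∎

**Remark 2.** The law (2) replays the coasting motion at a decreasing rate. It thereby uses the link exchanges of $\mathbf q^*$ without computing them.

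## IV. Covering Points by Lines

This section proves the combinatorial result behind Theorem 1. It first converts a constraint problem into a family of small sets called tests. It then realizes the tests as points of a line arrangement, and finally shows that the arrangement admits no unintended cheap covers.

A *configuration* consists of a finite set $\mathcal L$ of lines $\ell(\tau)=b_\ell+s_\ell\tau$ with integer coefficients, and a finite set $\mathcal P$ of integer points $(\tau,y)$ with $\tau\ge1$. A *cover* is a subset of $\mathcal L$ that contains a line through each point of $\mathcal P$.

**Definition 2.** A configuration is *$\kappa$-colourable* if its lines can be coloured with $0,\dots,\kappa-1$ so that each point lies on a line of every colour. It is *congested* if no probability distribution on covers uses every line with probability at most $1/20$.

**Proposition 3.** *For every fixed integer $\kappa\ge20$, it is NP-hard to distinguish $\kappa$-colourable configurations from congested ones. The reduction produces polynomially bounded integers, and each point lies on at least $\kappa$ lines.*

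Throughout this section, a *constant* is a number that depends only on $\kappa$.

### A. Constraints and Tests

The starting point is the following standard consequence of the PCP theorem [12] and parallel repetition [13].

**Lemma 2** ([12], [13]). *For every $\gamma>0$ there is an integer $R$ for which the following problem is NP-hard. The input is a list of $M$ constraints $(u,u',\Pi)$, where $u$ and $u'$ are distinct variables with values in $\{1,\dots,R\}$ and $\Pi$ is a nonempty set of allowed pairs of values. Distinguish the* satisfiable case*, in which some assignment satisfies all constraints, from the* unsatisfiable case*, in which none satisfies more than $\gamma M$.*

Take $\gamma=1/(2\kappa^2)$, and let $\deg u\ge1$ be the number of constraints that contain $u$. A *type* is a pair $x=(u,\omega)$ with $\omega\in\{0,\dots,\kappa-1\}^R$. The $\kappa^R$ types with first entry $u$ form the *table* of $u$. Assigning the value $\alpha$ to $u$ gives the type $(u,\omega)$ the colour $\omega_\alpha$.

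A *test* of a constraint $(u,u',\Pi)$ is a subset $e$ of the two tables that receives all $\kappa$ colours under every pair in $\Pi$. With $k=2\kappa^R$, each test has between $\kappa$ and $k$ elements, and each constraint has at most $2^k$ tests. Sums over $e$ below run over all constraints and all their tests.

Give the type $x=(u,\omega)$ the weight $\mu_x=\deg u/(M\kappa^R)$, so that $\sum_x\mu_x=2$. For a set $I$ of types, define
$$J(I)=\sum_{x\notin I}\mu_x+\frac1M\sum_e\mathbf 1[e\subseteq I]. \tag{3}$$

**Lemma 3.** *In the unsatisfiable case, $J(I)\ge1/4$ for every $I$.*

*Proof.* The quantity $J(I)$ is an average over the constraints. Each constraint contributes the fractions of its two tables that are missing from $I$, plus the number of its tests contained in $I$.

If $I$ contains at least half of the table of $u$, let $\mathcal A_u$ be the set of values under which this part of the table misses a colour. Then $(1-1/\kappa)^{|\mathcal A_u|}\ge1/2$, so $|\mathcal A_u|\le\kappa$. For the other variables put $\mathcal A_u=\emptyset$.

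Call a constraint *matched* if $\Pi$ meets $\mathcal A_u\times\mathcal A_{u'}$. Independent uniform choices from the nonempty sets $\mathcal A_u$ satisfy each matched constraint with probability at least $\kappa^{-2}$. Hence at most $\kappa^2\gamma M=M/2$ constraints are matched.

Every unmatched constraint contributes at least $1/2$. Indeed, either more than half of one of its tables is missing from $I$, or the part of $I$ in its two tables is itself a test. ∎

**Remark 3.** The tables are long codes [14], and stronger results of this kind are known for abstract hypergraphs [15]. The remaining difficulty is geometric: a line has only two parameters, but each type takes part in many tests. The construction below replaces each type by many parallel lines.

### B. Uniformly Distributed Intercepts

Let $p$ be a prime, and let $\mathbb E$ denote the uniform average over variables in $\mathbb Z_p=\{0,\dots,p-1\}$. The Gowers norm [16] of a real function $F$ is defined by
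$$\|F\|_{U^D}^{2^D}=\mathbb E_{b,h_1,\dots,h_D}\prod_{\sigma\in\{0,1\}^D}F(b+\sigma\cdot h).$$
The next lemma is a form of the standard generalized von Neumann inequality [16], [17].

**Lemma 4.** *Let $0\le j<D$, and let $c_0,\dots,c_j\in\mathbb Z_p$ satisfy $c_i\ne c_0$ for $i\ge1$. Then*
$$\Big|\mathbb E_{b,\tau}\,w(\tau)\prod_{i=0}^jF_i(b+c_i\tau)\Big|\le\|F_0\|_{U^D}\,\|w\|_\infty\prod_{i=1}^j\|F_i\|_\infty .$$

*Proof.* Shift $b$ to make $c_0=0$, and add factors equal to 1 to make $j=D-1$. Replace $b$ by $b+z_1+\dots+z_D$ and $\tau$ by $\tau-\sum_{i=1}^{D-1}z_i/c_i$, and average over $z$. For $i\ge1$ the factor $F_i$ does not depend on $z_i$, and $w$ does not depend on $z_D$. For fixed $b$ and $\tau$, one application of the Cauchy-Schwarz inequality for each $z_i$ removes these factors and leaves $\|F_0\|_{U^D}$. ∎

Set $H=\kappa^R2^k$. Fix a polynomial $Q$, of constant degree $d\ge1$, such that
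$$|Q(z)-(1-z)_+|\le0.01\qquad\text{for }0\le z\le2H, \tag{4}$$
where $z_+=\max(z,0)$. Put $D=dk+1$. Number the types $1,\dots,S$ and set
$$Z_0=400\cdot2^kS,\qquad Z=2(2Z_0)^{k+1}.$$
For a prime $p>\max(Z,2^D)$, to be fixed shortly, define
$$\beta=\frac{\lfloor p/Z_0\rfloor}{p},\qquad T=\Big\lfloor\frac{2p}{Z}\Big\rfloor,\qquad w=\frac pT\,\mathbf 1_{\{1,\dots,T\}} .$$
Then $1/(2Z_0)\le\beta\le1/Z_0$, $\mathbb Ew=1$ and $w\le Z$.

**Lemma 5.** *In time polynomial in $p$, one can find $B\subseteq\mathbb Z_p$ such that $\nu=\beta^{-1}\mathbf 1_B$ satisfies $\|\nu-1\|_{U^D}\le Z(4^D/p)^{2^{-D}}$.*

*Proof.* Let $\pi$ be a uniformly random polynomial over $\mathbb Z_p$ of degree less than $2^D$, and let $B=\{b:\pi(b)<\beta p\}$. The values of $\nu-1$ are $2^D$-wise independent, have mean zero and are bounded in absolute value by $Z$. The points $b+\sigma\cdot h$ are distinct except for a fraction at most $4^D/p$ of the choices of $h$. Hence the expected value of $\|\nu-1\|_{U^D}^{2^D}$ is at most $Z^{2^D}4^D/p$. Evaluate it for all $p^{2^D}$ polynomials and keep the best one. ∎

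Call a quantity *negligible* if its absolute value is at most $c_1Z^{c_1}p^{-2^{-D}}$ for a constant $c_1$. Because $Z$ is polynomial in $S$ and independent of $p$, a prime $p$ of size polynomial in $S$ makes every negligible quantity used below at most $0.01$. Fix such a prime. By Lemma 4, $\mathbb E\nu-1$ is negligible.

For a type $x$, a set $e'$ of at most $k$ other types, and functions $0\le f_{x'}\le Z$, call
$$g(b)=\mathbb E_\tau\,w(\tau)\prod_{x'\in e'}f_{x'}\big(b+(x-x')\tau\big) \tag{5}$$
a *dual function* at $x$.

**Lemma 6.** *(i) If $G$ is a dual function in which every $f_{x'}$ is $\nu$ or 1, then $\mathbb E|G-1|$ is negligible. (ii) If $g_1,\dots,g_l$ are dual functions at $x$ and $l\le d$, then $\mathbb E\,(\nu-1)g_1\cdots g_l$ is negligible.*

*Proof.* (i) Write $|G-1|=\operatorname{sign}(G-1)\cdot(G-1)$, use $\mathbb Ew=1$, and telescope the difference between the product in (5) and 1. Each of the at most $k$ nonzero terms has a factor $\nu-1$. Its coefficient of $\tau$ differs from those of all other factors, including the coefficient 0 of the sign function. Lemmas 4 and 5 apply.

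(ii) Write the averaging variable of $g_i$ as $\tau+\tau_i$, with $\tau,\tau_1,\dots,\tau_l$ independent and uniform. Fix the $\tau_i$. The average over $b$ and $\tau$ then has the form in Lemma 4, with $F_0=\nu-1$, $c_0=0$, weight $\prod_iw(\tau+\tau_i)$, and at most $dk<D$ further factors, all with nonzero coefficients. ∎

### C. The Configuration

For each type $x$ and each $b\in B$, include the real line
$$\ell_{x,b}(\tau)=b+x\tau .$$
Consider the integer points with $1\le\tau\le T$ and $ST\le y<p$. At these points $0\le y-x\tau<p$ for every $x$, so real and modular incidence agree. Include such a point in $\mathcal P$ exactly when
$$\{x:\ y-x\tau\in B\},$$
the set of types of the lines through it, is a test.

The construction takes polynomial time, and each point lies on at least $\kappa$ lines. In the satisfiable case, give each line the colour of its type under a satisfying assignment. By the definition of a test, the configuration is $\kappa$-colourable.

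### D. Congestion in the Unsatisfiable Case

For a family $f=(f_x)$ of functions on $\mathbb Z_p$, define
$$\Gamma_e(f)=\mathbb E_{\tau,y}\,w(\tau)\prod_{x\in e}f_x(y-x\tau),\qquad 
\mathcal J(f)=\sum_x\mu_x(1-\mathbb Ef_x)+\frac1M\sum_e\Gamma_e(f).$$

**Lemma 7.** *In the unsatisfiable case, $\mathcal J(f)\ge0.19$ whenever $0\le f_x\le\nu$ for all $x$.*

*Proof.* If every $f_x$ takes values in $\{0,1\}$, then
$$\mathcal J(f)=\mathbb E_{\tau,y}\,w(\tau)\,J\big(\{x:f_x(y-x\tau)=1\}\big)\ge\tfrac14$$
by Lemma 3. Since $\sum_x\mu_x=2$, it suffices to replace the given functions, one at a time, by $\{0,1\}$-valued functions, increasing $\mathcal J$ by at most $0.03\mu_x$ at step $x$.

At that step, each other function is nonnegative and bounded either by $\nu$ or by 1. The substitution $b=y-x\tau$ gives
$$\mathcal J=\mathcal J_0-\mu_x\,\mathbb E\,f_x(1-g),\qquad g=\frac1{M\mu_x}\sum_{e\ni x}g_e .$$
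Here $\mathcal J_0$ does not depend on $f_x$, and $g_e$ is the dual function (5) with $e'=e\setminus\{x\}$. If $x$ is in the table of $u$, the coefficients in $g$ sum to at most $2^k\deg u/(M\mu_x)=H$.

Replace $f_x$ by $\mathbf 1[g<1]$. The old function satisfies $f_x(1-g)\le\nu(1-g)_+$, so $\mathcal J$ increases by at most
$$\mu_x\,\mathbb E\,(\nu-1)(1-g)_+ . \tag{6}$$
Split the average in (6) into three parts.

1. The term $\mathbb E(\nu-1)Q(g)$ is negligible, by expanding the powers of $g$ and using Lemma 6(ii).
2. By (4), the error from replacing $(1-g)_+$ by $Q(g)$ on $\{g\le2H\}$ is at most $0.01\,\mathbb E(\nu+1)$. This is $0.02$ plus a negligible amount.
3. Each $g_e$ is bounded by a function $G$ as in Lemma 6(i). By Markov's inequality, $\{g>2H\}$ therefore has negligible density. Since $|\nu-1|\le Z$ and $0\le g\le HZ^k$, the error on this set is also negligible.

Thus (6) is at most $0.03\mu_x$. ∎

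*Proof of Proposition 3.* It remains to show congestion in the unsatisfiable case. For a cover $\mathcal U$, let $f_x(b)=\beta^{-1}$ if $b\in B$ and $\ell_{x,b}\notin\mathcal U$, and let $f_x(b)=0$ otherwise.

Suppose that $(\tau,y)$ contributes to $\Gamma_e(f)$. Then either $y<ST$, or $y-x\tau\in B$ for some $x\notin e$. Otherwise $(\tau,y)$ would be an uncovered point of $\mathcal P$. Pairs of the first kind contribute at most $\beta^{-k}ST/p$. For each $x\notin e$, pairs of the second kind contribute at most $\beta\,\mathbb E\nu G\le2\beta$, where $G$ is as in Lemma 6(i) with $e'=e$. Hence
$$\frac1M\sum_e\Gamma_e(f)\le2^k\Big(\frac{S}{2Z_0}+\frac{2S}{Z_0}\Big)<0.01 .$$

Now suppose that a random cover uses every line with probability at most $1/20$. The expected value of $\mathbb Ef_x$ is then at least $0.95\,\mathbb E\nu\ge0.94$. So some cover has $\mathcal J(f)\le2(0.06)+0.01=0.13$, which contradicts Lemma 7. ∎

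**Remark 4.** Replacing a sparse pseudorandom set by a dense one is the transference idea of Green and Tao [17]. The use of polynomial approximation follows [17]–[19]. Alon [20] earlier used a density theorem to obtain lower bounds for point-line covering.

## V. Second-Order Networks

This section turns a configuration into an initial state. Each line becomes a sparse train of agents. Each point becomes a gap that opens briefly in a dense background of other agents, and that the trains through the point must bridge together.

### A. The Initial State

Assume without loss of generality that $K$ is an integer, and apply Proposition 3 with $\kappa=420K$. Let the integer $m\ge2$ bound the numbers of points and lines and the absolute values of all their coordinates and coefficients. For an integer $C\ge1$, to be fixed in Section V-D, set
$$t_0=2\kappa,\qquad t_1=t_0+1,\qquad W=\kappa t_1^2C,\qquad \Omega=4mt_1C,$$
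$$V_0=6Wm\Omega,\qquad \epsilon=\frac1{4mV_0},\qquad A=9Wm,\qquad V=\frac{5A}{\epsilon}.$$
Number the points $(\tau_h,y_h)$ by $h=1,2,\dots$, and give each a place and an instant:
$$Y_h=6Wy_h,\qquad \theta_h=t_0+\frac{\tau_h}{\Omega}+h\epsilon .$$
Distinct instants differ by at least $\epsilon$. All lie in $[t_0+\epsilon,\ t_0+2m/\Omega]$, and $2m/\Omega=1/(2t_1C)$.

All initial positions and velocities lie on the first axis and are written as scalars. The agents are specified by their coasting positions.

*Trains.* For each $\ell\in\mathcal L$ and each integer $|j|\le3W/\kappa$, agent $(\ell,j)$ has coasting position
$$6W\,\ell\big(\Omega(t-t_0)\big)+\kappa j .$$
Its speed is at most $V_0$, and $V_0(m+1)\epsilon\le1/2$. Therefore
$$\text{for }|t-\theta_h|\le\epsilon,\text{ its coasting position is within }\tfrac12\text{ of }6W\ell(\tau_h)+\kappa j. \tag{7}$$

*Streams.* For each $\sigma\in\{-1,0,1\}$ and each integer $|j|\le4V^2$, create a *slot* with coasting position $j+\sigma Vt$. Leave the slot empty if
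$$|j+\sigma V\theta_h-Y_h|\le2W\quad\text{for some }h, \tag{8}$$
and put an agent in it otherwise.

For coasting times in $[0,V]$, all empty slots lie in $[-2V^2,2V^2]$. So do all train agents, even after a shift of at most $\kappa$. The slots of each stream have unit spacing and extend over at least $[-3V^2,3V^2]$.

### B. Colourable Configurations

**Lemma 8.** *The initial graph is connected by links of length at most 2. If the configuration is $\kappa$-colourable, then the initial state belongs to $\mathcal C(1,4)$.*

*Proof.* During $[0,t_0]$, shift each train from its coasting position by the colour of its line, with zero relative velocity at both ends. This needs acceleration less than $1/\kappa$. Let the streams coast.

At $t_1$, start braking every agent with acceleration $-v_i^0/V$. This has magnitude at most 1 and stops all agents at time $t_1+V$. At every time $t\le t_1+V$, each agent is then at its coasting position for a common time $s\le t_1+V/2\le V$, plus its shift. For $t\le t_1$, $s=t$.

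All agents lie between the two outermost stream agents. It suffices to show that every $z$ between these two is within distance 1 of an agent. If $|z|>3V^2$, the stream moving outward on that side supplies one. If $|z|\le3V^2$, each stream has a slot within $1/2$ of $z$. The only remaining case is that these three slots are all empty. By (8), there are then indices $h_{-1},h_0,h_1$ with
$$|z-Y_{h_\sigma}-\sigma V(s-\theta_{h_\sigma})|\le2W+\tfrac12,\qquad\sigma=-1,0,1. \tag{9}$$

The case $\sigma=0$ gives $|z|\le A$. The other two cases then give $|s-\theta_{h_{\pm1}}|\le2A/V<\epsilon/2$. Hence $h_1=h_{-1}$; call this index $h$. Averaging (9) over $\sigma=\pm1$ yields $|z-Y_h|\le2W+1/2$. Moreover $s\in[t_0,t_1]$, so the shifts are complete.

Write an integer nearest to $z$ as $Y_h+\kappa j+c$ with $0\le c<\kappa$. Then $|\kappa j|\le3W$. Some line $\ell$ through point $h$ has colour $c$, and by (7) agent $(\ell,j)$ is within distance 1 of $z$.

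Consecutive agents are thus never more than 2 apart, and Lemma 1 completes the motion. At $s=0$, case (9) cannot occur, so the statement about the initial graph needs no colouring. ∎

### C. Congested Configurations

**Lemma 9.** *If the configuration is congested, then under every $C$-admissible motion in $\mathbb R^n$ the graph $\mathcal G_{4K}$ is disconnected at one of the instants $\theta_h$.*

*Proof.* Suppose that it is connected at all of them, and project the motion onto the first axis. At each $\theta_h$, consecutive projected agents are less than $4K$ apart. Let $\xi_i(t)$ be the projected deviation of agent $i$ from its coasting position. Since $\xi_i(0)=\dot\xi_i(0)=0$ and $|\ddot\xi_i|\le C$,
$$|\xi_i(\theta_h)|\le\frac{Ct_1^2}2\le\frac W2,\qquad 
|\xi_i(\theta_h)-\xi_i(t_0)|\le Ct_1\frac{2m}{\Omega}=\frac12. \tag{10}$$
For $z\in[-W,W]$, define
$$\mathcal U_z=\big\{\ell:\ |z-\kappa j-\xi_{(\ell,j)}(t_0)|\le2K+1\text{ for some agent }(\ell,j)\big\}.$$

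To see that $\mathcal U_z$ is a cover, fix $h$. At time $\theta_h$ there are stream agents on both sides of $Y_h+z$, so some agent is within $2K$ of it. By (10), the coasting position of this agent is within $W+2K+W/2\le2W$ of $Y_h$. By (8), it is not a stream agent, so it is a train agent $(\ell,j)$.

If $\ell(\tau_h)\ne y_h$, then (7) places its coasting position at distance at least $6W-3W-1/2>2W$ from $Y_h$. Hence $\ell$ passes through point $h$. By (7) and (10), the agent is within 1 of $Y_h+\kappa j+\xi_{(\ell,j)}(t_0)$. Thus $\ell\in\mathcal U_z$.

Finally, choose $z$ uniformly in $[-W,W]$. A train has at most $7W/\kappa$ agents, so its line belongs to $\mathcal U_z$ with probability at most
$$\frac{7W}{\kappa}\cdot\frac{4K+2}{2W}\le\frac{21K}{\kappa}=\frac1{20}.$$
This contradicts congestion. ∎

**Remark 5.** The second inequality in (10) is where inertia acts. Strong actuators can rearrange a train before the gaps open, but cannot change that arrangement appreciably between the instants $\theta_h$. No single instant is an obstruction: each point lies on at least $\kappa$ lines, so a colouring chosen for that point bridges its gap with the original resources.

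### D. Feasibility Tests and Controllers

*Proof of Theorem 1.* The construction has $V=O(m^4C^3)$ and $N=O(V^2)$. Thus $N\le c_Km^8C^6$ for an integer $c_K$ that depends only on $K$. Choose
$$C=(c_Km^8)^{\lceil1/\eta\rceil}.$$
Then $N\le C^{6+\eta}$, so $N^{1/6-\eta}\le C$, and the state is constructed in polynomial time. Its entries are integers of absolute value at most $4V^2$, and the stationary stream alone has at least $4V^2$ agents.

By Lemma 8, the initial graph is as claimed, and colourable configurations give states in $\mathcal C(1,4)$. By Lemma 9, congested configurations give states outside $\mathcal S(N^{1/6-\eta},4K)$. Proposition 3 completes the proof. ∎

A controller need not decide feasibility, so its limitation requires a separate statement. Regard a controller as a rule that assigns a motion to each integer initial state. Call it *efficient* if an algorithm, given the state and a rational time $t$, returns every position at time $t$ with Euclidean error at most $r$. The running time may be polynomial in $N$, in the largest absolute entry of the state, and in the numerator and denominator of $t$.

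**Corollary 1.** *Fix $n\ge1$, $K\ge1$ and $\eta\in(0,1/6)$. Unless P = NP, no efficient controller whose motions are all $N^{1/6-\eta}a$-admissible keeps $\mathcal G_{Kr}$ connected from every integer state in $\mathcal C(a,r)$, for all $N$.*

*Proof.* Suppose that such a controller exists. Run the reduction with range factor $K+4$, and compute the approximate positions at each $\theta_h$. Accept if their graph with range $(K+2)r$ is connected at all these instants. This takes polynomial time.

A colourable configuration gives a state in $\mathcal C(a,r)$ and is accepted. Conversely, acceptance implies that the true graph with range $(K+4)r$ is connected at every $\theta_h$. By Lemma 9, the configuration is then not congested. Proposition 3 gives P = NP. ∎

**Remark 6.** The corollary covers sampled controllers with a polynomially bounded sampling rate, word length and computation per sample. It does not matter whether they use gradients, eigenvalues, barrier functions or predictive optimization. The controller of Proposition 2 is also efficient. Theorem 1 and Corollary 1 remain valid if (1) bounds the Euclidean norm, because the motion in Lemma 8 stays on one axis.

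**Remark 7.** These are worst-case statements. The hard states contain agents that pass one another at speeds of order $\sqrt{Nar}$. Fast relative motion is unavoidable in such examples. For fixed $K>1$ and $n$, the law (2) handles a feasible state with velocity spread $V$ using an actuation factor $O(1+V/\sqrt{ar})$.

## VI. Conclusions

This paper has examined which initial states allow connectivity-preserving consensus of identical, acceleration-limited agents that may exchange links. It has shown that these states are NP-hard to recognize even on a line, and even with a tolerance of any constant factor in range together with a factor $N^{1/6-\eta}$ in actuation. For every fixed range factor above one, the worst-case actuation cost of efficient control is therefore polynomial in the network size unless P = NP. No exponent below $1/6$ is achievable, proportional braking achieves $1/2$, and keeping fixed links requires at least 1. The best exponent between $1/6$ and $1/2$ has not been determined, nor has the effect of range factors that grow with $N$.
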